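# Reinforcement Learning under Latent Dynamics: Statistical Modularity Fails under $L_p$-Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Foster, Jiang, Krishnamurthy and Mhammedi showed that a known latent MDP can require $\Omega(N/\log N)$ episodes to solve when its state must be recovered by one of $N$ candidate decoders. Their instance has coverability at least $N$, so it leaves open whether good coverage removes the difficulty.

We prove that the difficulty persists under $L_p$-coverability over all policies, for every finite $p$. Our latent MDP is known and has two actions. Its horizon and its $L_p$-coverability are polylogarithmic in $N$, yet learning from observations takes $\Omega(N/\log N)$ episodes. The same MDP is coverable in the usual pointwise sense for every policy class up to any prescribed quasi-polynomial size. It also has a bisimulation with five states per layer, which settles a case left open by these authors. Another choice of parameters sharpens their bound to the optimal $\Omega(N)$ at horizon $O(\log N)$. Pointwise coverability over all policies is not covered by our result.

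## 1 Introduction

An agent that acts on images or other rich observations may face dynamics that are simple once the right state variables are identified. One would then hope to pay for two things only: solving the latent problem, and selecting a decoder from a class $\Phi$ at a cost of order $\log|\Phi|$. Amortila et al. [AFJKM24] formalize this hope as *statistical modularity*. Their main theorem shows that it can fail even if the latent MDP is known. They also show that it holds, up to a doubly logarithmic factor, under pushforward coverability.

There is a wide gap between these results. Pushforward coverability requires one distribution to dominate every one-step transition. In the hard instance, by contrast, the $N$ decoders steer the agent into $N$ disjoint regions, and no distribution covers these regions even on average. That lower bound is therefore consistent with a sample complexity linear in coverability. Between the two extremes lie the average-case coverage conditions of [LVC23, AFK24], which support efficient learning when the state is observed. This leads to the following question.

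> *If a single distribution covers the occupancy of every latent policy, up to moments of arbitrarily high order, can a decoder be selected efficiently?*

### 1.1 Contributions

**Hardness under $L_p$-coverability (Section 3.2).** The answer is no. We construct one base MDP in which the density ratio between any policy and an exploratory policy has $L_p$ norm $\mathrm{poly}(p,\log N)$. Learning with $N$ decoders nevertheless takes $\Omega(N/\log N)$ episodes. For fixed $p$, the lower bound is $2^{\Omega(\sqrt H)}$ in the horizon $H$, and it excludes quasi-polynomial guarantees as well as polynomial ones.

**Consequences for other conditions (Section 3.3).** Hardness persists when every policy class of size at most $2^p$ is coverable in the pointwise sense. In particular, the mismatch completeness assumption in the self-predictive reduction of [AFJKM24] cannot be dropped. We also show that MDPs with a small known bisimulation are not statistically modular, which resolves an open entry of [AFJKM24, Figure 1].

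## 2 Reinforcement Learning under Latent Dynamics

We use the framework of [AFJKM24]. All spaces are finite, and $\log$ denotes the logarithm to base two.

### 2.1 MDP preliminaries

An episodic MDP $M$ has states $\mathcal S$, actions $\mathcal A$ and horizon $H$, and its total reward lies in $[0,1]$. Policies may be randomized and non-stationary. We write $J(\pi)$ for the expected total reward of $\pi$ and set
$$d_h^\pi(s,a)=\mathbb P^\pi[s_h=s,\ a_h=a].$$
An online algorithm plays $T$ episodes and returns a policy $\hat\pi$. Its *risk* is $\max_\pi J(\pi)-J(\hat\pi)$. While collecting data, it may choose each action using everything it has seen so far.

A *bisimulation* is a family of maps $\zeta_h:\mathcal S\to\mathcal Z$ such that the reward at layer $h$ and the law of $\zeta_{h+1}(s_{h+1})$ depend on $(s_h,a_h)$ only through $(\zeta_h(s_h),a_h)$.

### 2.2 Framework: Latent dynamics and coverage

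**Definition 2.1 (Latent-dynamics MDP).** Let $M_{\mathtt{lat}}$ be a *base MDP* on $\mathcal S$, and let $\psi_h:\mathcal S\to\Delta(\mathcal X)$ be an *emission process*. In $\langle\!\langle M_{\mathtt{lat}},\psi\rangle\!\rangle$, states and rewards follow $M_{\mathtt{lat}}$, and the agent sees $x_h\sim\psi_h(s_h)$ in place of $s_h$. A map $\phi$ *decodes* $\psi$ if $\phi_h(x)=s$ for all $h$, $s$ and $x\in\operatorname{supp}\psi_h(s)$. The class $\langle\!\langle\mathcal M_{\mathtt{lat}},\Phi\rangle\!\rangle$ consists of all such MDPs with $M_{\mathtt{lat}}\in\mathcal M_{\mathtt{lat}}$ and $\psi$ decoded by some $\phi\in\Phi$.

**Definition 2.2 (Coverability).** The pointwise coverability of a policy class $\Pi$ [XFBJK23] is
$$C_{\mathtt{cov}}(M,\Pi)=\max_h\ \inf_{\mu\in\Delta(\mathcal S\times\mathcal A)}\ \sup_{\pi\in\Pi}\Big\|\frac{d_h^\pi}{\mu}\Big\|_\infty .$$
For $1\le p<\infty$, the *$L_p$-coverability* of $M$ is
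$$C_p(M)=\max_h\ \inf_{\mu\in\Delta(\mathcal S\times\mathcal A)}\ \sup_{\pi}\ \bigg(\mathbb E^\pi\bigg[\Big(\frac{d_h^\pi(s_h,a_h)}{\mu(s_h,a_h)}\Big)^p\bigg]\bigg)^{1/p},$$
where the supremum is over **all** policies.

The coefficient $C_p$ is nondecreasing in $p$. It upper bounds the coefficient defined by the norm $\|d_h^\pi/\mu\|_{L^p(\mu)}$, as in [LVC23]. A bound on $C_1$ in which $\mu$ is itself an occupancy also bounds the $L_1$-Coverability of [AFK24].

## 3 Statistical Modularity: Negative Results under Coverage

### 3.1 Statistical modularity: Definition

Let $\mathtt{comp}(\mathcal M,\varepsilon,\delta)$ be the least number of episodes with which some algorithm attains risk at most $\varepsilon$, with probability at least $1-\delta$, on every $M\in\mathcal M$.

**Definition 3.1 (Statistical modularity [AFJKM24]).** Fix an upper bound $\overline{\mathtt{comp}}$ on $\mathtt{comp}(\mathcal M_{\mathtt{lat}},\varepsilon,\delta)$. The class $\mathcal M_{\mathtt{lat}}$ is *statistically modular* under this bound if, for all $\Phi$,
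$$\mathtt{comp}(\langle\!\langle\mathcal M_{\mathtt{lat}},\Phi\rangle\!\rangle,\varepsilon,\delta)\le\mathrm{poly}(\overline{\mathtt{comp}},\log|\Phi|).$$

For $L_p$-coverable classes, the natural choice is $\overline{\mathtt{comp}}=\mathrm{poly}(C_p,|\mathcal A|,H,\log|\mathcal M_{\mathtt{lat}}|,\varepsilon^{-1},\log\delta^{-1})$, in line with the model-based guarantees of [AFK24]. For a known bisimulation, it is $\mathrm{poly}(|\mathcal Z|,|\mathcal A|,H,\varepsilon^{-1},\log\delta^{-1})$.

### 3.2 Lower bound: Impossibility under $L_p$-coverability

Our main theorem has a parameter $D$ that trades coverage against horizon.

**Theorem 3.1 (Impossibility of modularity under coverage).** *Let $N\ge16$, and let $D$ be a power of two with $4\log N\le D\le N$. There are a decoder class $\Phi$ with $|\Phi|=N$ and a base class $\mathcal M_{\mathtt{lat}}=\{M_{\mathtt{lat}}\}$ with*
$$|\mathcal A|=2,\qquad H\le\frac{60\log^2N}{\log D},$$
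*that have the following properties.*

1. *$\mathtt{comp}(\mathcal M_{\mathtt{lat}},\varepsilon,\delta)=0$ for all $\varepsilon,\delta>0$, and $M_{\mathtt{lat}}$ has a bisimulation with $|\mathcal Z|=5$.*
2. *$C_p(M_{\mathtt{lat}})\le D^{24}$ for every $1\le p\le D$. At each layer, this bound holds with $\mu$ equal to the occupancy of a single policy.*
3. *$\displaystyle\mathtt{comp}\big(\langle\!\langle\mathcal M_{\mathtt{lat}},\Phi\rangle\!\rangle,\tfrac14,\tfrac12\big)\ \ge\ \frac{N\log D}{48\log N}-1.$*

The proof is in Appendix C. We have not optimized the exponent $24$. The table compares two choices of $D$ with the earlier bound, where $\gamma\in(0,1]$ is any constant.

| | [AFJKM24, Theorem 3.1] | $D=\mathrm{polylog}\,N$ | $D\asymp N^\gamma$ |
|---|---|---|---|
| Episodes needed | $\Omega(N/\log N)$ | $\Omega(N\log\log N/\log N)$ | $\Omega(N)$ |
| Coverage | $C_1\ge N$ | $C_D\le\mathrm{polylog}\,N$ | $C_D=O(N^{24\gamma})$ |
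| Bisimulation size | at least $N$ | $5$ | $5$ |
| Horizon | $O(\log N)$ | $O(\log^2N/\log\log N)$ | $O(\log N)$ |

The bound $\Omega(N)$ is optimal. If $\pi^\star$ is optimal for the known base MDP, best-arm identification [EMM06] over the $N$ policies $\pi^\star\circ\phi$ uses $O(N)$ episodes at constant accuracy and confidence.

By Markov's inequality, Part 2 implies that every policy satisfies the pointwise bound $d_h^\pi\le2D^{24}\mu$ outside an event of probability $2^{-D}\le N^{-4}$ under that policy. The hard instances also use deterministic emissions. Each is therefore a relabeled copy of $M_{\mathtt{lat}}$, and Part 2 holds in observation space as well.

**Intuition for the lower bound.** The latent state consists of a five-valued *signal*, which determines the reward, and a *background*, which does not. An observation shows the background and $N$ candidate signals. One candidate is real. The others are *decoys*, which are random functions of the background. If the background stored all past actions, a decoy could imitate the signal exactly, but coverage would be lost. Two devices avoid this.

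First, the decisive actions of each stage are written into one random entry of a long random record, and the location of that entry is then erased. No policy can move the law of such a record far from uniform. Records can thus accumulate at almost no cost in $L_p$-coverability.

Second, a decoy must guess the erased location in order to react to those actions, and its guess is rarely right. We therefore place a lock before each write, and allow an agent that falls out of the lock to re-enter it by chance. An agent that follows the real signal almost always gets through. A decoy lets the agent through only when its guess is right. An exact cancellation makes these two behaviors identical in law on every path that falls out of the lock at least once. The learner can follow about one candidate per stage without interruption, so it must test the candidates nearly one at a time.

### 3.3 Implications: A refined taxonomy

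**Corollary 3.1 ($L_p$-coverability).** *For every finite $p\ge1$, classes of $L_p$-coverable MDPs are not statistically modular. Even for a known base MDP, two actions, and $(\varepsilon,\delta)=(\frac14,\frac12)$, no guarantee of the form $\exp\big((C_pH\log|\Phi|)^{o(1)}\big)$ is possible.*

*Proof.* For large $N$, take $D$ to be the least power of two that is at least $\max\{p,4\log N\}$. Then $C_pH\log|\Phi|\le\mathrm{polylog}\,N$, while $\Omega(N/\log N)$ episodes are necessary. ∎

**Corollary 3.2 (Pointwise coverability of policy classes).** *In Theorem 3.1, every class $\Pi$ of at most $2^D$ policies satisfies $C_{\mathtt{cov}}(M_{\mathtt{lat}},\Pi)\le2D^{24}$.*

*Proof.* Apply Lemma B.2 with $p=D$. ∎

The self-predictive guarantee of [AFJKM24, Corollary 4.2] assumes that the decoder and base model are realizable, that the policies induced by the base algorithm and the decoders are coverable, and that a *mismatch-complete* model class is available. In our instance, let the base algorithm play a fixed optimal policy. The induced class then has at most $N\le2^D$ members, so Corollary 3.2 applies. Hence realizability and coverability of the induced class do not by themselves yield a polynomial guarantee.

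**Corollary 3.3 (Bisimulation).** *MDPs with a known bisimulation are not statistically modular, even if $|\mathcal Z|=5$ and $|\mathcal A|=2$.*

*Proof.* Take the largest power of two $D\le N$. Then $H=O(\log N)$, and $\Omega(N)$ episodes are necessary. ∎

## 4 Discussion

Average-case coverage suffices for model-based learning when the state is observed. Our results show that it does not suffice under latent dynamics, however high the fixed order of the moment.

**Pointwise coverability.** Amortila et al. ask whether pointwise coverability over *all* policies implies modularity. Theorem 3.1 does not answer this question, because that coefficient is at least $N^2$ in our instance (Remark C.1). It does constrain any positive answer. A proof cannot use coverability only through moments of density ratios of fixed or polylogarithmic order.

**Size of the observation space.** The instance of [AFJKM24] has polynomially many observations and a small known emission class. Ours has $\log|\mathcal X|=\mathrm{poly}(N)$ and unknown emissions. Some such change is needed, since a small emission class would give a small observation-level model class, to which [AFK24] applies. It would be interesting to know whether hardness persists when $\log|\mathcal X|$ is polylogarithmic in $N$.

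## A Additional Discussion of Related Work

**Lower bounds for representation learning.** The closest result is [AFJKM24, Theorem 3.1], which builds on the tree construction of [SWFK24]. Modi et al. [MJTS20, Proposition B.1] prove hardness for selecting a bisimulation from a list of abstractions. These constructions rely on exponentially many separately reachable regions.

**Coverage and policy learning.** Coverability was introduced in [XFBJK23], and its average-case forms are studied in [LVC23, AFK24]. With resets, coverability and realizability of the optimal value function suffice [MFR24]. Lower bounds under coverage or spanning capacity are known for learners given only a policy class [JLRSS23, KLS25, Li26, LLSWCX26]. Our learner has more information. It knows the entire latent MDP, and its decoder class recovers the entire latent state.

**Origins of the techniques.** Hiding structure in random emissions over a large space, so that observations do not repeat, is an established technique. See in particular the contextual combination lock of [SDMMS21] and the planted construction of [FKSX22]. Our records were suggested by Yao and Jafar's work on channels with state [YJ25], where non-signaling assistance acts as though the receiver knew the channel state. The erased location plays the role of that state here. The re-entrant lock and the decoy distribution that hides the guess are, to our knowledge, new. The only external result used in the proof of Theorem 3.1 is Hoeffding's lemma.

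## B Technical Tools

**Lemma B.1.** *Let $X_1,\dots,X_K\in[0,c]$ be independent, and suppose $X=\sum_\kappa X_\kappa$ has mean one. Then $\mathbb E[X^\lambda]\le\exp(\lambda^2Kc^2/8)$ for every $\lambda>0$.*

*Proof.* Hoeffding's lemma [Hoe63] gives $\mathbb E\,e^{\lambda(X_\kappa-\mathbb EX_\kappa)}\le e^{\lambda^2c^2/8}$. Multiply over $\kappa$ and use $x^\lambda\le e^{\lambda(x-1)}$ for $x\ge0$. ∎

**Lemma B.2.** *If $|\Pi|\le2^p$, then $C_{\mathtt{cov}}(M,\Pi)\le2C_p(M)$.*

*Proof.* Fix $h$ and $C>C_p(M)\ge1$. Choose $\mu$ so that $f_\pi=d_h^\pi/\mu$ satisfies $\mathbb E_\mu[f_\pi^{p+1}]\le C^p$ for all $\pi$. Then
$$\sum_{s,a}\max_{\pi\in\Pi}d_h^\pi(s,a)=\mathbb E_\mu\Big[\max_{\pi\in\Pi}f_\pi\Big]\le\Big(\sum_{\pi\in\Pi}\mathbb E_\mu[f_\pi^{p+1}]\Big)^{1/(p+1)}\le2C.$$
The distribution proportional to $\max_{\pi\in\Pi}d_h^\pi$ therefore covers $\Pi$ at layer $h$ with coefficient at most $2C$. ∎

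## C Proofs for Section 3.2: Impossibility Result

Appendix C.1 gives the construction. Appendix C.2 states three lemmas and derives Theorem 3.1 from them. Appendix C.3 proves the lemmas.

### C.1 Construction

Set
$$k=\log D,\qquad L=\Big\lceil\frac{2\log N}{k}\Big\rceil,\qquad K=D^4,\qquad\alpha=\frac1D,\qquad\rho=\frac1{1+D^5}.$$
The assumptions give $4\le k\le\log N$. Hence
$$2\le L\le\frac{3\log N}{k}\le\frac D4,\qquad D^L\ge N^2.\tag{1}$$
The value of $\rho$ is chosen so that
$$(1-\rho)D^{-6}=\alpha\rho.\tag{2}$$
We also write $\sigma=\rho+(1-\rho)D^{-6}=(1+\alpha)\rho$.

**Latent MDP.** Let $\mathcal A=\{0,1\}$. An episode has $L$ *stages* and then a terminal layer. Each stage has $L$ *search rounds* of $6k$ steps, numbered $1,\dots,L$. These are followed by a *write round* of $k$ steps, numbered $L+1$. By (1),
$$H=L(6L+1)k+1\le60\log^2N/k.$$
The *word* of a round is the string of actions taken in it. A state is a pair $(e,u)$ of a background and a signal. Given the actions, these two components evolve independently.

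*The signal* lies in $\mathcal U=\{0,1,\mathsf{off},\mathsf{idle},\mathsf{lost}\}$. The values $0$ and $1$ are *hints*, and a *fresh hint* is an independent uniform bit. The initial signal is a fresh hint, and $\mathsf{lost}$ is absorbing. Any step with $u\ne\mathsf{lost}$ has one of three types:

- a *match*, if $u$ is a hint and $a=u$;
- a *miss*, if $u$ is a hint and $a\ne u$, or if $u=\mathsf{off}$;
- *idle*, if $u=\mathsf{idle}$.

If the step is not the last of its round, the next signal is a fresh hint, $\mathsf{off}$ or $\mathsf{idle}$, respectively. At the last step of a round, an independent coin is tossed with the following success probability.

| Last step of | match | miss | idle |
|---|---|---|---|
| a search round | $1$ | $\rho$ | $\sigma$ |
| a write round | $1$ | $0$ | $1/D$ |

The coin determines the next signal.

- After search round $\ell<L$, the signal is a fresh hint on success and $\mathsf{idle}$ on failure.
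- After search round $L$, the signal is a fresh hint if both this coin and an independent $\mathrm{Ber}(1/(1+\alpha))$ coin succeed. Otherwise it is $\mathsf{idle}$.
- After a write round, failure leads to $\mathsf{lost}$. On success the stage is *passed*, and the signal is a fresh hint, or $\mathsf{idle}$ if this was the last stage.

The only reward is $\mathbb I\{u_H\ne\mathsf{lost}\}$, received at the terminal layer.

*The background* during stage $t$ is $e=(\omega,y_1,\dots,y_{t-1},\kappa_t,v,w)$, with the following components.

- The *label* $\omega\in[N^2]$ is drawn uniformly at the start of the episode and never changes.
- The *slot* $\kappa_t\in[K]$ is drawn uniformly at the start of stage $t$ and is erased at its end.
- The string $v$ is the word of the preceding round of this stage. It is empty in round $1$.
- The string $w$ lists the actions already taken in the current round.
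- The *record* $y_t:[K]\to\{0,1\}^k$ is created at the end of stage $t$. Its entry $y_t(\kappa_t)$ is the word of the write round. Its other entries are independent and uniform.

At the terminal layer, the background is $(\omega,y_1,\dots,y_L)$. Let $\mathcal E_h$ be the set of backgrounds at layer $h$, and put $\mathcal S=\bigsqcup_h(\mathcal E_h\times\mathcal U)$. This defines $M_{\mathtt{lat}}$.

**Decoys.** A decoy is a random family of maps $\theta_h:\mathcal E_h\to\mathcal U$. To define it, let $Q$ be the following law on pairs $(B,R)\in\{0,1\}^L\times\{0,1\}$. The bits $B_1,\dots,B_L$ are independent $\mathrm{Ber}(\rho)$ variables, and
$$Q(R=1\mid B)=\frac{1-\prod_{\ell=1}^L(-\alpha)^{B_\ell}}{1+\alpha}.\tag{3}$$
The product lies in $[-\alpha,1]$, so (3) is a probability. It vanishes at $B=0$, and therefore
$$0<\eta:=Q(R=1)\le L\rho\le1/K.\tag{4}$$

A decoy draws the following variables independently for each stage.

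- A *guess* $g\in[K]\cup\{\perp\}$, with $\mathbb P[g=\kappa]=\eta$ for each $\kappa\in[K]$. This is possible by (4).
- For each $\kappa\in[K]$, a vector $B^\kappa\sim Q(\,\cdot\mid R=\mathbb I\{g=\kappa\})$.
- Uniform *keys* $Z_1,\dots,Z_L\in\{0,1\}^{6k}$ and $Z_{L+1}\in\{0,1\}^k$, independent of each other and of all other variables.

By construction,
$$(B^\kappa,\mathbb I\{g=\kappa\})\sim Q\quad\text{for every fixed }\kappa\in[K].\tag{5}$$
The decoy *accepts* the record $y_t$ if $y_t(g)=Z_{L+1}$. Here $g$ and $Z_{L+1}$ belong to stage $t$, and $y_t(\perp):=0^k$.

For a background $e$ in round $\ell$ of stage $t$, define $\theta_h(e)$ as follows.

1. If one of $y_1,\dots,y_{t-1}$ is not accepted, output $\mathsf{lost}$. Otherwise continue, using the variables of stage $t$.
2. Round $1$ is always *open*. A round $2\le\ell\le L$ is open if
$$B^{\kappa_t}_{\ell-1}=1\quad\text{or}\quad v=Z_{\ell-1}.\tag{6}$$
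Round $\ell=L+1$ is open if (6) holds and $g=\kappa_t$. If the round is not open, output $\mathsf{idle}$.
3. In an open round, output bit $|w|+1$ of $Z_\ell$ if $w$ is a prefix of $Z_\ell$. Otherwise output $\mathsf{off}$.

At the terminal layer, output $\mathsf{idle}$ if all records are accepted, and $\mathsf{lost}$ otherwise.

**Observation space and decoder class.** Put $\mathcal X=\bigsqcup_h(\mathcal E_h\times\mathcal U^N)$ and $\Phi=\{\phi^1,\dots,\phi^N\}$, where
$$\phi^i(e,u^1,\dots,u^N)=(e,u^i).$$
Let $\Theta=(\theta^{j,\omega})_{j\in[N],\,\omega\in[N^2]}$ be an array of independent decoys. For $i\in[N]$, the deterministic emission $\psi^{i,\Theta}$ sends a layer-$h$ state $(e,u)$ with label $\omega$ to
$$(e,u^1,\dots,u^N),\qquad u^i=u,\qquad u^j=\theta_h^{j,\omega}(e)\ \ (j\ne i).$$
The map $\phi^i$ decodes this emission. Thus, for every realization of $\Theta$,
$$M^{i,\Theta}:=\langle\!\langle M_{\mathtt{lat}},\psi^{i,\Theta}\rangle\!\rangle\in\langle\!\langle\mathcal M_{\mathtt{lat}},\Phi\rangle\!\rangle.$$

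### C.2 Main lower bound (Theorem 3.1)

A signal path $u_{1:H}$ is *unbroken in stage $t$* if all $L$ search rounds of that stage begin with a hint. It is *regular* if it is unbroken in no stage.

Let $P_{\mathsf{sig}}(u_{1:H}\,\|\,a_{1:H})$ be the product of the initial and transition probabilities of the signal along a path with the given actions. Define $P_{\mathsf{bg}}(e_{1:H}\,\|\,a_{1:H})$ in the same way for the background. Finally, put
$$P_{\mathsf{dec}}(u_{1:H}\mid e_{1:H})=\mathbb P_\theta[\theta_h(e_h)=u_h\text{ for all }h].$$

**Lemma C.1 (Exact imitation).** *If $P_{\mathsf{bg}}(e_{1:H}\,\|\,a_{1:H})>0$ and $u_{1:H}$ is regular, then*
$$P_{\mathsf{dec}}(u_{1:H}\mid e_{1:H})=P_{\mathsf{sig}}(u_{1:H}\,\|\,a_{1:H}).$$

In a *null episode*, we draw $N$ fresh independent decoys $\theta^1,\dots,\theta^N$. The background evolves as in $M_{\mathtt{lat}}$, the agent sees $(e_h,\theta^1_h(e_h),\dots,\theta^N_h(e_h))$, and all rewards are zero. In any episode, real or null, call index $j$ *exposed* if the path $u^j_{1:H}$ is not regular or if $u^j_H\ne\mathsf{lost}$.

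**Lemma C.2 (Few indices are exposed).** *Under any randomized, history-dependent policy, the expected number of exposed indices in a null episode is at most $3L$.*

**Lemma C.3 (Coverage).** *For every layer $h$, there is a policy $\bar\pi$ such that, for all policies $\pi$ and all $1\le p\le D$,*
$$\bigg(\mathbb E^\pi\bigg[\Big(\frac{d_h^\pi(s_h,a_h)}{d_h^{\bar\pi}(s_h,a_h)}\Big)^p\bigg]\bigg)^{1/p}\le D^{24}.$$

**Proof of Theorem 3.1.** The base MDP is known, so it can be solved without samples. The map $(e,u)\mapsto u$ is a bisimulation by construction. This proves Part 1, and Lemma C.3 proves Part 2.

For Part 3, consider first a policy that follows every hint. In each stage that it enters without being lost, its write round begins with a hint with probability $1/(1+\alpha)$, and it then passes the stage. By (1), the optimal value is at least
$$(1+\alpha)^{-L}\ge1-L\alpha\ge3/4.\tag{7}$$

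Now take any algorithm that uses $T<\frac{N\log D}{48\log N}-1$ episodes. Append one episode in which its output $\hat\pi$ is played. By (1), the total number of episodes satisfies
$$n:=T+1\le N/(16L).$$
Let $\mathbb P_i$ be the law of the transcript in $M^{i,\Theta}$, averaged over $\Theta$. Let $\mathbb P_0$ be its law when all $n$ episodes are null episodes. Let $G_i$ be the set of transcripts in which the $n$ labels are distinct, index $i$ is never exposed, and all rewards are zero.

We claim that $\mathbb P_i$ and $\mathbb P_0$ agree on every transcript in $G_i$. Distinct labels select independent decoys. So under $\mathbb P_i$, the probability of such a transcript is the product over episodes of
$$P_{\mathsf{bg}}(e_{1:H}\,\|\,a_{1:H})\ P_{\mathsf{sig}}(u^i_{1:H}\,\|\,a_{1:H})\ \prod_{j\ne i}P_{\mathsf{dec}}(u^j_{1:H}\mid e_{1:H}),$$
multiplied by the algorithm's probabilities of choosing the recorded actions. The zero rewards contribute no further factor, since $u^i_H=\mathsf{lost}$ in every episode. Under $\mathbb P_0$, the only change is that $P_{\mathsf{sig}}(u^i_{1:H}\,\|\,a_{1:H})$ is replaced by $P_{\mathsf{dec}}(u^i_{1:H}\mid e_{1:H})$. Each path $u^i_{1:H}$ is regular, so Lemma C.1 proves the claim.

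It follows that $\mathbb P_i(G_i^c)=\mathbb P_0(G_i^c)$. A union bound controls repeated labels, and Lemma C.2 applies to each null episode conditionally on the earlier ones. Hence
$$\frac1N\sum_{i=1}^N\mathbb P_i(G_i^c)\le\frac{n^2}{2N^2}+\frac{3Ln}{N}\le\frac1{2048}+\frac3{16}<\frac14.$$
The last episode has reward zero on $G_i$. So for some $i$ and some realization of $\Theta$, the algorithm has $\mathbb E[J(\hat\pi)]<1/4$ in $M^{i,\Theta}$. Markov's inequality gives $\mathbb P[J(\hat\pi)\ge1/2]<1/2$. By (7), risk at most $1/4$ requires $J(\hat\pi)\ge1/2$. This proves Part 3. ∎

### C.3 Proofs of the supporting lemmas

**Proof of Lemma C.1.** Fix the backgrounds and actions. This fixes all slots, words and records. We compare the signal chain driven by these actions with the process $(\theta_h(e_h))_h$.

The *outcome* of a stage consists of its signals and a bit recording whether it is passed. For the decoy, passing means accepting the record. Both processes remain at $\mathsf{lost}$ after a failed stage. In both, if all earlier stages were passed, the law of the next outcome does not otherwise depend on the past. It therefore suffices to fix one stage, assume all earlier stages were passed, and compare the probabilities of outcomes that are not unbroken.

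Let $\kappa$ be the slot of this stage, $w_1,\dots,w_{L+1}$ its words, and $y$ its record. Then $y(\kappa)=w_{L+1}$. Write $B=B^\kappa$ and $R=\mathbb I\{g=\kappa\}$. By (5), $(B,R)\sim Q$, independently of the keys.

*Step 1: The search rounds.* Put $A_0=1$. For the signal chain, let $A_\ell$ indicate success of the coin in the table at the end of search round $\ell$. For the decoy, let
$$A_\ell=\mathbb I\{B_\ell=1\text{ or }Z_\ell=w_\ell\}.$$
The *search history* consists of the signals in the search rounds together with $A_1,\dots,A_L$.

For the decoy, the pairs $(Z_\ell,B_\ell)$ are independent. The signals of round $\ell$ and the bit $A_\ell$ are determined by $A_{\ell-1}$ and $(Z_\ell,B_\ell)$, as follows.

- If $A_{\ell-1}=1$, the decoy shows independent uniform hints until the first disagreement with $w_\ell$, and shows $\mathsf{off}$ afterwards. If there is no disagreement, then $A_\ell=1$. Otherwise $A_\ell=B_\ell\sim\mathrm{Ber}(\rho)$.
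- If $A_{\ell-1}=0$, the decoy shows $\mathsf{idle}$ throughout, and $A_\ell=1$ with probability $\rho+(1-\rho)D^{-6}=\sigma$.

These are the rules of the signal chain, so the two search histories have the same law.

*Step 2: The start of the write round.* Fix a search history of positive probability that is not unbroken. Then $A_m=0$ for some $m\le L-1$. If $A_L=0$, both processes begin the write round with $\mathsf{idle}$.

Suppose that $A_L=1$. The signal chain begins the write round with a hint with probability $1/(1+\alpha)$. The decoy does so exactly when $R=1$. For the decoy, the fixed history is an event $E=\bigcap_{m=1}^LE_m$, where $E_m$ depends only on $(Z_m,B_m)$. There is an index $\ell$ with $A_{\ell-1}=0$ and $A_\ell=1$. Round $\ell$ shows no hints, so
$$E_\ell=\{B_\ell=1\text{ or }Z_\ell=w_\ell\}.$$
By (2),
$$\mathbb E\big[\mathbb I\{E_\ell\}(-\alpha)^{B_\ell}\big]=-\alpha\rho+(1-\rho)D^{-6}=0.$$
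Using (3) and independence, we obtain
$$\mathbb P[E,\,R=1]=\frac1{1+\alpha}\bigg(\mathbb P[E]-\prod_{m=1}^L\mathbb E\big[\mathbb I\{E_m\}(-\alpha)^{B_m}\big]\bigg)=\frac{\mathbb P[E]}{1+\alpha}.$$
The two conditional probabilities therefore agree.

*Step 3: The write round.* The key $Z_{L+1}$ is uniform and independent of the search history and $g$.

If the round is open, then $g=\kappa$ and so $y(g)=w_{L+1}$. The decoy shows uniform hints until the first disagreement, and it accepts exactly when there is no disagreement.

If the round is not open, the decoy shows $\mathsf{idle}$ throughout. Given the search history and $g$, it accepts with probability $\mathbb P[Z_{L+1}=y(g)\mid g]=1/D$.

Both cases agree with the signal chain. ∎

**Proof of Lemma C.2.** We bound the two causes of exposure separately.

*Unbroken stages.* Let $X_t$ be the number of indices whose path is unbroken in stage $t$. Suppose that two indices $j\ne j'$ both have this property. By (6), for every $\ell\le L-1$, at least one of the following holds for their stage-$t$ variables:
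$$B^{j,\kappa_t}_\ell=1,\qquad B^{j',\kappa_t}_\ell=1,\qquad Z^j_\ell=Z^{j'}_\ell.$$
This condition does not involve the actions, and $\kappa_t$ is independent of the decoys. By (5), its probability is at most
$$(2\rho+D^{-6})^{L-1}\le D^{-4(L-1)}\le D^{-2L}\le N^{-4},$$
where we used (1). Every nonnegative integer $x$ satisfies $x\le1+\binom x2$. Hence
$$\mathbb E[X_t]\le1+\binom N2N^{-4}\le2.$$

*Survival to the terminal layer.* Fix $j$ and $t$, and condition on all randomness belonging to earlier stages. The stage-$t$ variables of decoy $j$ keep their original law. Its guess equals $\kappa_t$ with probability $\eta\le1/D$.

When the guess differs from $\kappa_t$, the write round of this decoy is not open. No observation in stage $t$ then depends on its key $Z_{L+1}$. Fixing all other randomness, including the policy's, thus determines $y_t(g)$ and leaves $Z_{L+1}$ uniform. In this case, the record is accepted with probability $1/D$.

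The conditional probability of acceptance is therefore at most $2/D$ in every stage, and
$$\mathbb P[u^j_H\ne\mathsf{lost}]\le(2/D)^L\le D^{-L/2}\le1/N.$$
Summing the two bounds, the expected number of exposed indices is at most $2L+1\le3L$. ∎

**Proof of Lemma C.3.** Let layer $h$ lie in stage $t$, with $t=L+1$ for the terminal layer. Let $b=(\omega,y_1,\dots,y_{t-1},\kappa_t)$, omitting the slot at the terminal layer. Let $\nu$ be the uniform law on such tuples.

Define $\bar\pi$ as follows. Before stage $t$, it follows the hint when there is one and otherwise acts uniformly. From stage $t$ onward, it acts uniformly.

*Step 1: A lower bound for $\bar\pi$.* We show that every pair $(s,a)$ reachable at layer $h$ satisfies
$$d_h^{\bar\pi}(s,a)\ge\frac{\nu(b)}{2D^{23}}.\tag{8}$$

Consider a write round before stage $t$. Whether it begins with a hint, $\mathsf{idle}$ or $\mathsf{lost}$, its word is a fresh uniform string, independent of whether the stage is passed. The policy $\bar\pi$ also ignores the background. Thus $b\sim\nu$, independently of the signals and actions in stage $t$.

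As in (7), the signal is not $\mathsf{lost}$ at the start of stage $t$ with probability at least $3/4$. If $t=1$, then $\mathsf{lost}$ is unreachable. If $t\ge2$, the first stage alone makes its probability at least
$$\frac{\alpha}{1+\alpha}\Big(1-\frac1D\Big)\ge\frac1{2D}.$$
This proves (8) at the terminal layer.

At any other layer, $(v,w,a)$ consists of at most $12k$ uniform bits. Each of its values therefore has probability at least $D^{-12}$. The actions in stage $t$ are independent of the past and of the randomness of the signal chain. Condition on these actions and on the signal not being $\mathsf{lost}$.

The coin of a search round succeeds with probability $\sigma$ if the round begins with $\mathsf{idle}$. If the round begins with a hint, it succeeds with probability $D^{-6}+(1-D^{-6})\rho$, which also equals $\sigma$. So the current round begins with a hint with probability $1$ in round $1$, probability $\sigma$ in rounds $2,\dots,L$, and probability $\sigma/(1+\alpha)=\rho$ in the write round. Except in round $1$, where $\mathsf{idle}$ is unreachable, it begins with $\mathsf{idle}$ with probability at least $1/2$.

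Given that the round begins with a hint, the current signal equals either specified hint with probability $2^{-|w|-1}\ge D^{-6}$. It equals $\mathsf{off}$ with probability at least $1/2$ unless $w$ is empty, in which case $\mathsf{off}$ is unreachable.

Given the actions, every reachable signal value thus has probability at least $\frac34\rho D^{-6}\ge\frac12D^{-11}$. This proves (8).

*Step 2: Moments for an arbitrary policy.* Let $f$ be the density, with respect to $\nu$, of the law of $b$ under $\pi$. The label is uniform, and $\kappa_t$ is uniform and independent of the past. Hence $f=\prod_{m<t}f_m$, where $f_m$ is the conditional density of $y_m$ given $(\omega,y_1,\dots,y_{m-1})$, relative to a uniform record. We set $f_m=1$ when the conditioning event has probability zero.

Under this conditioning, $\kappa_m$ is uniform. Let $q_\kappa$ be the law of the write word of stage $m$, given also that $\kappa_m=\kappa$. Then
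$$f_m(y)=\sum_{\kappa=1}^K\frac DK\,q_\kappa(y(\kappa)).$$
For a uniform record $y$, the summands are independent, lie in $[0,D/K]$, and have mean $1/K$. Lemma B.1 with $\lambda=p+1\le2p$ gives
$$\mathbb E_{y\sim\mathrm{Unif}}\big[f_m(y)^{p+1}\big]\le\exp\Big(\frac{(p+1)^2D^2}{8K}\Big)\le\exp\Big(\frac{p^2}{2D^2}\Big).$$
This bound holds for every value of the conditioning variables. Integrating out the records from last to first, and using $L\le D/4$ and $p\le D$, we get
$$\mathbb E_\nu[f^{p+1}]\le\exp\Big(\frac{Lp^2}{2D^2}\Big)\le e^{p/8}.\tag{9}$$

*Step 3: Conclusion.* We have $d_h^\pi(s,a)\le\nu(b)f(b)$. By (8), $d_h^\pi/d_h^{\bar\pi}\le2D^{23}f(b)$ on all reachable pairs. Since $\mathbb E^\pi[f(b)^p]=\mathbb E_\nu[f^{p+1}]$, (9) bounds the quantity in the lemma by $2e^{1/8}D^{23}\le D^{24}$. ∎

**Remark C.1 (The case $p=\infty$).** Fix any sequence of records $(y_1,\dots,y_L)$. The policy that writes $y_t(\kappa_t)$ in each stage $t$ produces this sequence with $D^L$ times its uniform probability. Summing over sequences shows that the pointwise coverability of $M_{\mathtt{lat}}$ over all policies is at least $D^L\ge N^2$.
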